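\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\ge0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\dyr}{\dot y_{\mathrm{ref}}}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Funnel control with input filter:\\
a short proof by polynomial division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schaa and Berger showed that a funnel controller with a linear input filter
achieves tracking with prescribed performance without using output derivatives.
Their theorem concerns multi-input multi-output systems of any order $r\ge2$
whose constant input gain has a positive definite symmetric part and whose
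nonlinear term is bounded whenever the output is. The controller errors must
start within their bounds. We give a short proof of this theorem under the same
assumptions. Division of the system polynomial by the factors of the filter
yields a chain of stable first-order equations, and one funnel estimate, applied
$r$ times, bounds the closed-loop signals. The proof also covers arbitrary
negative real filter poles, including repeated ones.
\end{abstract}

\section{Introduction}

Funnel control keeps the tracking error of an uncertain system within a
prescribed time-varying bound by raising the feedback gain as the error
approaches that bound. It goes back to Ilchmann, Ryan and Sangwin~\cite{IRS02};
see~\cite{BIR25} for a survey. When the relative degree exceeds one, designs such
as~\cite{BLR18} feed back derivatives of the output, which are often not measured.

There are several ways to dispense with these derivatives. Ilchmann, Ryan and
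Townsend~\cite{IRT06,IRT07} combine an input filter with backstepping. The funnel
pre-compensator~\cite{BR18,L22} generates a substitute output whose derivatives
are known. Dennst\"adt, Schaa and Berger~\cite{DSB25} treat relative degree two
with a single filter state, which is steered by a second funnel law. Schaa and
Berger~\cite[Thm.~2]{SB26} extend this last design to every relative degree
$r\ge2$.

To our knowledge, the proof in~\cite{SB26} is the only one available for that
theorem. Its main task is to relate the filter states to the output derivatives.
For this purpose it builds $r-1$ auxiliary signals from factorial coefficients
and recursively defined matrix polynomials, verifies their differential equations
term by term, and isolates the individual derivatives by means of kernel vectors
of Vandermonde matrices. Separate invariance arguments for the tracking error and
the filter errors follow.

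In this paper, the whole algebraic part is replaced by division with remainder.
We divide the system polynomial by one factor of the filter at a time. The
quotients define signals that satisfy the one-line identity~\eqref{eq:chain},
which shows that they are bounded. The $i$th signal contains $y^{(i)}$ and no
higher derivative, so no elimination is needed. We also write all errors in a
common form, so that the invariance argument is made only once.

The ingredients have precedents. For $r=2$, our auxiliary signal is the one used
in~\cite{DSB25}. The idea that a stable input filter and a change of coordinates
reduce the relative degree to one underlies~\cite{IRT06,IRT07} and the filtered
transformations of Marino and Tomei~\cite{MT95}. The invariance estimate is
standard in funnel control. The induction which bounds each virtual input
together with its derivative is used by Bechlioulis and Rovithakis~\cite{BR14},
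and also in~\cite{SB26}. Our contribution is the short proof obtained by joining
these ideas through successive division.

Section~\ref{sec:problem} specifies the systems and the objective.
Section~\ref{sec:design} contains the controller, the theorem and its proof.
Section~\ref{sec:example} writes out the division for $r=3$, and
Section~\ref{sec:conclusion} concludes. The standard existence result for maximal
solutions, which~\cite{SB26} takes from the literature, is proved in the appendix
for completeness.

\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
inner product, and $\Rp=[0,\infty)$. The spaces $\cC^k$ and
$L^\infty_{\mathrm{loc}}$ are the usual ones, and $W^{1,\infty}$ consists of the
bounded Lipschitz functions. Relations between measurable functions hold almost
everywhere, and ``bounded'' means essentially bounded. For a matrix polynomial
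$P(s)=\sum_j A_js^j\in\R[s]^{n\times n}$ we put $P(D)y=\sum_j A_jy^{(j)}$. We call
$P$ \emph{monic} if its leading coefficient is the identity matrix $I$.

\section{Problem formulation}\label{sec:problem}

\subsection{System class}

As in~\cite{SB26}, let $r\ge2$ and $t_0\ge0$, and consider
\begin{equation}\label{eq:sys}
\begin{aligned}
y^{(r)}(t)&=\sum_{j=1}^{r-1}R_jy^{(j)}(t)
   +f\big(\oT(y,\dots,y^{(r-1)})(t)\big)+\Gamma u(t),\\
y|_{[0,t_0]}&=y^0\in\cC^{r-1}([0,t_0],\R^n).
\end{aligned}
\end{equation}
If $t_0=0$, the initial condition prescribes $y(0),\dots,y^{(r-1)}(0)$. Here
$R_j,\Gamma\in\R^{n\times n}$, the matrix $\Gamma+\Gamma^\top$ is positive
definite, and $f\in\cC(\R^q,\R^n)$. The operator
$\oT:\cC(\Rp,\R^{rn})\to L^\infty_{\mathrm{loc}}([t_0,\infty),\R^q)$ has the
following properties, where $x,\tilde x$ range over its domain.
\begin{enumerate}[(i)]
\item \emph{Causality.} If $t\ge t_0$ and $x=\tilde x$ on $[0,t]$, then
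$\oT(x)=\oT(\tilde x)$ on $[t_0,t]$.

\item \emph{Local Lipschitz property.} For each $t\ge t_0$ and
$p\in\cC([0,t],\R^{rn})$ there are $\Delta,\delta,c>0$ such that
\[
\operatorname*{ess\,sup}_{[t,t+\Delta]}\|\oT(x)-\oT(\tilde x)\|
\le c\sup_{[t,t+\Delta]}\|x-\tilde x\|
\]
whenever $x$ and $\tilde x$ both extend $p$ and stay at distance less than
$\delta$ from $p(t)$ on $[t,t+\Delta]$.

\item \emph{Bounded-input bounded-output property.} For each $c_0>0$ there is
$c_1>0$ such that $\|\oT(x)\|\le c_1$ on $[t_0,\infty)$ for all
$x=(x_1,\dots,x_r)$ with $\|x_1\|\le c_0$ on $\Rp$.
\end{enumerate}
For a continuous $x$ defined only on $[0,\omega)$, we define $\oT(x)$ on each
$[t_0,\tau]$, $\tau<\omega$, by applying $\oT$ to $x(\min\{\cdot,\tau\})$. This is
consistent by~(i). Property~(iii) carries over to such $x$, because $c_1$ does not
depend on $\tau$.

\subsection{Control objective}

Let
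\begin{equation}\label{eq:data}
\yr\in W^{1,\infty}([t_0,\infty),\R^n),\qquad
\varphi\in W^{1,\infty}([t_0,\infty),\R),\qquad
\inf_{t\ge t_0}\varphi(t)>0.
\end{equation}
The error $e=y-\yr$ is to satisfy $\varphi(t)\|e(t)\|<1$ for all $t\ge t_0$. The
input must be bounded and may not use derivatives of $y$ or $\yr$.

\section{Controller design}\label{sec:design}

Fix $\vartheta>0$ and $\hat\theta_i,\lambda_i>0$ for $1\le i\le r-1$. With the
convention $\xi_r:=u$, the controller reads
\begin{equation}\label{eq:con}
\boxed{\;
\begin{aligned}
\dot\xi_i&=-\lambda_i\xi_i+\xi_{i+1},\qquad
   \xi_i|_{[0,t_0]}=\xi_i^0\in\R^n, &&1\le i\le r-1,\\
\theta_1&=\xi_1+\frac{e}{1-\varphi^2\|e\|^2},\\
\theta_i&=\xi_i+\frac{\theta_{i-1}}{\hat\theta_{i-1}^2-\|\theta_{i-1}\|^2},
   &&2\le i\le r-1,\\
u&=-\frac{\vartheta\,\theta_{r-1}}{\hat\theta_{r-1}^2-\|\theta_{r-1}\|^2}.
\end{aligned}\;}
\end{equation}
The controller of~\cite{SB26} is the case $\lambda_i=r-i$.

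All stages of~\eqref{eq:con} have the same form. Put $\theta_0:=e$,
$\theta_r:=0$, $\varphi_0:=\varphi$, and $\varphi_i:=1/\hat\theta_i$ for
$1\le i\le r-1$. The last three lines of~\eqref{eq:con} then become
\begin{equation}\label{eq:stage}
\xi_{i+1}=\theta_{i+1}-v_i,\qquad
v_i:=\frac{k_i\theta_i}{1-\varphi_i^2\|\theta_i\|^2},\qquad 0\le i\le r-1,
\end{equation}
with the positive constants $k_0=1$, $k_i=\hat\theta_i^{-2}$ for $0<i<r-1$, and
$k_{r-1}=\vartheta\hat\theta_{r-1}^{-2}$.

The closed-loop state consists of $x=(y,\dots,y^{(r-1)})$ and
$\xi=(\xi_1,\dots,\xi_{r-1})$. Let $\cE$ be the set of points
$(t,x,\xi)\in[t_0,\infty)\times\R^{rn}\times\R^{(r-1)n}$ at which
$\varphi_i\|\theta_i\|<1$ holds successively for $i=0,\dots,r-1$. Each of these
inequalities makes the next quantity in~\eqref{eq:con} well defined and
continuous, so $\cE$ is relatively open.

A \emph{solution} is a continuous function $(x,\xi)$ on $[0,\omega)$,
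$t_0<\omega\le\infty$, with the given initial data, which on $[t_0,\omega)$ is
locally absolutely continuous, has its graph in $\cE$, and
satisfies~\eqref{eq:sys} and~\eqref{eq:con}. (The condition on the graph is no
restriction; see Remark~\ref{rem:domain}.) A solution is \emph{maximal} if no
solution on a longer interval extends it.

\begin{thm}[{Schaa and Berger~\cite[Thm.~2]{SB26}, for $\lambda_i=r-i$}]
\label{thm:main}
Let the system~\eqref{eq:sys} satisfy the assumptions of
Section~\ref{sec:problem}, let $\yr$ and $\varphi$ satisfy~\eqref{eq:data}, and
let $\vartheta,\hat\theta_i,\lambda_i>0$. Suppose that the initial data satisfy
\[
\varphi(t_0)\|e(t_0)\|<1
\qquad\text{and}\qquad
\|\theta_i(t_0)\|<\hat\theta_i,\quad 1\le i\le r-1.
\]
Then the closed loop \eqref{eq:sys}, \eqref{eq:con} has a solution, and every
solution extends to a maximal one. For every maximal solution $(x,\xi)$ on
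$[0,\omega)$:
\begin{enumerate}[(a)]
\item $\omega=\infty$;
\item there is $\varepsilon\in(0,1)$ with $\varphi(t)\|e(t)\|<\varepsilon$ for all
$t\ge t_0$;
\item $u$, $\xi_1,\dots,\xi_{r-1}$ and $y,\dots,y^{(r-1)}$ are bounded.
\end{enumerate}
\end{thm}

\begin{proof}
Step~1 provides a maximal solution. Step~2 compares the filter states with the
output derivatives. Step~3 proves an estimate for a single stage of the
controller, and Step~4 applies it to each stage in turn. Step~5 collects the
conclusions.

\medskip
\emph{Step 1: Maximal solutions.}
For $z=(x,\xi)$, the closed loop has the form $\dot z=F(t,z,\oT(x)(t))$ with $F$
continuous on $\cE\times\R^q$, and $(t_0,z(t_0))\in\cE$. By the standard existence
result proved in the appendix, there is a solution, every solution has a maximal
extension, and the graph over $[t_0,\omega)$ of a maximal solution lies in no
compact subset of $\cE$.

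Fix a maximal solution. From now on, all bounds refer to $[t_0,\omega)$. The
functions $\theta_i$ and $v_i$ are locally absolutely continuous. By the
definition of $\cE$ and~\eqref{eq:data}, the functions $\theta_0,\dots,\theta_r$
and $y=\theta_0+\yr$ are bounded. As $y^0$ is bounded too, (iii) and the
continuity of $f$ show that $f(\oT(x))$ is bounded.

\medskip
\emph{Step 2: There are monic matrix polynomials $P_i$ of degree $i$ such that}
\begin{equation}\label{eq:w}
w_i:=P_i(D)y-\Gamma\xi_i\quad\text{\emph{is bounded for }}1\le i\le r.
\end{equation}
Take $P_r(s):=s^rI-\sum_{j=1}^{r-1}R_js^j$. Since $\xi_r=u$,
equation~\eqref{eq:sys} says that $w_r=f(\oT(x))$, which is bounded. For
$i=r-1,\dots,1$, divide $P_{i+1}$ entrywise by $s+\lambda_i$:
\[
P_{i+1}(s)=(s+\lambda_i)P_i(s)+C_i,\qquad C_i\in\R^{n\times n}.
\]
The quotient $P_i$ is monic of degree $i\le r-1$, so $w_i$ is locally absolutely
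continuous. From $\dot\xi_i+\lambda_i\xi_i=\xi_{i+1}$ we get
\begin{equation}\label{eq:chain}
\dot w_i+\lambda_iw_i
=\big(P_{i+1}(D)-C_i\big)y-\Gamma\xi_{i+1}
=w_{i+1}-C_iy.
\end{equation}
If $w_{i+1}$ is bounded, then so is the right-hand side. As $\lambda_i>0$,
variation of constants shows that $w_i$ is bounded. This proves~\eqref{eq:w}. In
particular, $\dot y-\Gamma\xi_1=w_1-P_1(0)y$ is bounded.

\medskip
\emph{Step 3: Let $0\le i\le r-1$. If $b:=\dot\theta_i+Gv_i$ is bounded for some
$G\in\R^{n\times n}$ with $G+G^\top$ positive definite, then}
\begin{equation}\label{eq:claim}
\sup_{[t_0,\omega)}\varphi_i\|\theta_i\|<1,
\qquad\text{\emph{and $v_i$, $\dot v_i$ are bounded.}}
\end{equation}
Put $V:=\varphi_i^2\|\theta_i\|^2<1$, and let $\gamma>0$ be $k_i$ times the
smallest eigenvalue of $G+G^\top$. Since $\varphi_i$, $\dot\varphi_i$, $\theta_i$
and $b$ are bounded, there is $M>0$ such that
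\[
\dot V
=2\varphi_i\dot\varphi_i\|\theta_i\|^2
 +2\varphi_i^2\langle\theta_i,\,b-Gv_i\rangle
\le M-\frac{\gamma V}{1-V}.
\]
The right-hand side is negative wherever $V>M/(M+\gamma)$. Therefore
\[
V\le\max\Big\{V(t_0),\frac{M}{M+\gamma}\Big\}<1
\qquad\text{on }[t_0,\omega).
\]
It follows, in this order, that $v_i=k_i\theta_i/(1-V)$,
$\dot\theta_i=b-Gv_i$, $\dot V$ and
$\dot v_i=(k_i\dot\theta_i+\dot Vv_i)/(1-V)$ are bounded.

\medskip
\emph{Step 4: Property~\eqref{eq:claim} holds for all $0\le i\le r-1$.}
By~\eqref{eq:stage} and the filter equations,
\begin{align*}
\dot\theta_0+\Gamma v_0&=\Gamma\theta_1+(\dot y-\Gamma\xi_1)-\dyr,\\
\dot\theta_i+v_i&=\theta_{i+1}-\lambda_i(\theta_i-v_{i-1})+\dot v_{i-1},
\qquad 1\le i\le r-1.
\end{align*}
The first right-hand side is bounded by Steps~1 and~2, so Step~3 with $G=\Gamma$
gives~\eqref{eq:claim} for $i=0$. If~\eqref{eq:claim} holds for $i-1$, then the
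second right-hand side is bounded, so Step~3 with $G=I$ gives~\eqref{eq:claim}
for $i$.

\medskip
\emph{Step 5: Conclusion.}
By Step~4, there is $\varepsilon\in(0,1)$ with
$\varphi_i\|\theta_i\|<\varepsilon$ on $[t_0,\omega)$ for all $0\le i\le r-1$.
Step~4 and~\eqref{eq:stage} also show that $\xi_1,\dots,\xi_{r-1}$ and $\xi_r=u$
are bounded. Hence $P_i(D)y=w_i+\Gamma\xi_i$ is bounded by~\eqref{eq:w}. Since
$P_i$ is monic of degree $i$, this bounds $\dot y,\dots,y^{(r-1)}$ one after the
other.

Suppose that $\omega<\infty$. Then the graph of $(x,\xi)$ over $[t_0,\omega)$ has
compact closure. This closure lies in $\cE$, because the inequalities
$\varphi_i\|\theta_i\|\le\varepsilon$ pass to limit points successively for
$i=0,\dots,r-1$. That contradicts Step~1. Thus (a) holds, and the bounds just
obtained give (b) and~(c).
\end{proof}

\begin{remark}\label{rem:domain}
Maximality was used only for the final contradiction. Suppose that a locally
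absolutely continuous trajectory of \eqref{eq:sys}, \eqref{eq:con} starts in
$\cE$ and first lies outside $\cE$ at a time $\tau>t_0$. The bounds above apply on
$[t_0,\tau)$ and place the closure of its graph over that interval in $\cE$, which
is impossible. Hence the theorem remains true if the condition on the graph is
dropped from the definition of a solution.
\end{remark}

\begin{remark}
The chain~\eqref{eq:chain} is triangular. For $\lambda_i=r-i$, the auxiliary
signals $\zeta_1,\dots,\zeta_{r-1}$ of~\cite{SB26} are coordinates that
diagonalize it. Each of them contains $y^{(r-1)}$, and the Vandermonde arguments
in~\cite{SB26} serve to return to a triangular form. Stability can be read off the
triangular form directly, so neither transformation is needed. This is also why
the $\lambda_i$ may coincide.
\end{remark}

\section{Example}\label{sec:example}

Let $r=3$, $\lambda_1=2$ and $\lambda_2=1$, as in the simulation in~\cite{SB26}.
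Dividing $s^3I-R_2s^2-R_1s$ by $s+1$, and the quotient by $s+2$, gives
\begin{align*}
w_2&=\ddot y-(I+R_2)\dot y+(I+R_2-R_1)y-\Gamma\xi_2,\\
w_1&=\dot y-(3I+R_2)y-\Gamma\xi_1.
\end{align*}
The chain~\eqref{eq:chain} becomes
\begin{align*}
\dot w_2&=-w_2+f(\oT(x))+(I+R_2-R_1)y,\\
\dot w_1&=-2w_1+w_2-(7I+3R_2-R_1)y.
\end{align*}
The input does not appear, so a bound on $y$ gives bounds on $w_2$, $w_1$ and
$\dot y-\Gamma\xi_1$. The signals of~\cite{SB26} are $\zeta_1=w_2$ and
$\zeta_2=w_2-w_1$.

\section{Conclusion}\label{sec:conclusion}

For the system class of Section~\ref{sec:problem}, the theorem of Schaa and Berger
rests on two facts. First, as long as $y$ is bounded, $\Gamma\xi_i$ equals
$P_i(D)y$ up to a bounded term, whatever the input. Second, each stage of the
controller is a first-order funnel loop whose perturbation is bounded by the
preceding stage, or by the first fact in the case of the tracking error. Neither
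fact depends on the values of the negative real filter poles, so these can be
treated as design parameters.

\appendix
\section{Existence of maximal solutions}

We prove the facts used in Step~1. The argument is the usual one for equations
with causal operators; compare~\cite[Thm.~B.1]{IR09}.

Let $t_1\ge t_0$, and let $z=(x,\xi)$ be continuous on $[0,t_1]$ with
$(t_1,z(t_1))\in\cE$. Take $\Delta,\delta$ from~(ii) for $t_1$ and $x$. Choose
$0<\rho<\min\{\Delta,\delta\}$ such that $[t_1,t_1+\rho]\times B\subset\cE$, where
$B$ is the closed ball of radius $\rho$ about $z(t_1)$. For $0<h\le\rho$, let
$K_h$ be the closed convex set of continuous functions
$\tilde z=(\tilde x,\tilde\xi):[t_1,t_1+h]\to B$ with $\tilde z(t_1)=z(t_1)$.
Extend these functions by $z$ to the left and constantly to the right, and put
\[
(\Phi\tilde z)(t):=z(t_1)+\int_{t_1}^t
F\big(\tau,\tilde z(\tau),\oT(\tilde x)(\tau)\big)\,\mathrm d\tau,
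\qquad t\in[t_1,t_1+h].
\]
By~(iii), the arguments of $F$ lie in a compact set that is independent of $h$ and
$\tilde z$. Let $L>0$ bound $\|F\|$ on that set, and fix $h=\min\{\rho,\rho/L\}$.
Then $\Phi$ maps $K_h$ into the set of its $L$-Lipschitz elements, which is
compact by the Arzel\`a--Ascoli theorem. Moreover, $\Phi$ is continuous, by~(ii)
and the uniform continuity of $F$ on compact sets. Schauder's theorem gives a
fixed point, which continues $z$ and solves the equation on $[t_1,t_1+h]$.

The choice $t_1=t_0$ yields a solution. By causality, the union of a chain of
solutions is a solution, so Zorn's lemma provides maximal extensions. Finally,
suppose that the graph of a solution over $[t_0,\omega)$ lies in a compact subset
of $\cE$. Then $\omega<\infty$, and $\dot z$ is bounded by~(iii). Hence $z$
extends continuously to $\omega$, with $(\omega,z(\omega))\in\cE$. The
construction with $t_1=\omega$ continues the solution, which is therefore not
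maximal.

\end{document}
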